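\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dQ}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\bP}{\mathbf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\pin}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ber}{Ber}
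\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The gain from combining layers in the non-uniform hypergraph stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information-theoretic limit of community detection in the sparse non-uniform hypergraph stochastic block model with $r$ symmetric communities. Each layer has its own weak recovery threshold, and we ask how far below these thresholds the layers can be when their union reveals the communities. The Kesten--Stigum bound suggests an additive rule: the degrees of the layers, measured as fractions of their thresholds, should sum to at least one. We show that this rule fails by an unbounded factor, and we determine its order. There are two assortative layers whose union allows weak recovery although each has only an $O(\sqrt{\log r/r})$ fraction of the degree that it needs alone. No collection of layers, of any number and any hyperedge sizes, does better by more than a constant factor.

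For two communities we prove that there is no such gain, because the subcritical region is convex. Consequently, tightness of the Kesten--Stigum bound passes from uniform layers to their unions, which reduces the negative part of a conjecture of Chodrow, Eikmeier and Haddock to the uniform case. The proofs show that the gain is controlled by how far the free energy of a single vertex is from being convex.
\end{abstract}

\tableofcontents

\section{Introduction}

In a sparse stochastic block model, the communities can be estimated better than by chance only when the average degree exceeds a threshold. Efficient algorithms are known above the Kesten--Stigum (KS) bound, for graphs \cite{Mas14,MNS18,BLM18} and for uniform hypergraphs \cite{SZ24}. For graphs with two symmetric communities, no algorithm succeeds below it \cite{MNS15}. With many communities or large hyperedges, however, the information-theoretic threshold can be much smaller than the KS bound \cite{BMNN16,GP24}.

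The non-uniform hypergraph stochastic block model (HSBM) consists of uniform layers $G^{(1)},\dots,G^{(K)}$ with a common partition. Fernandez, Stephan and Zhu \cite{FSZ26} asked whether layers that are too weak individually can succeed together. For two communities, they showed that a weighted non-backtracking operator achieves weak recovery when
\begin{equation}\label{eq:KS}
\sum_{k=1}^K \frac{d_k}{d_k^{\rm KS}}>1,
\end{equation}
where $d_k$ is the degree of the $k$-th layer and $d_k^{\rm KS}$ is its KS bound. This proved the positive part of a conjecture in \cite{CEH23}. They left open when \eqref{eq:KS} is necessary.

Condition \eqref{eq:KS} says that layers are additive: one half of a critical layer can be completed by one half of another. It concerns the KS bound, and a layer below that bound may already contain enough information for recovery. Let $d_k^\star$ be the true threshold of the $k$-th layer, and call $\sum_k d_k/d_k^\star$ the \emph{load} of the model. The information-theoretic form of the question is then:

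\begin{center}
\textit{How small can the load be, if the union of the layers is to reveal the communities?}
\end{center}

We answer this question for $r$ symmetric communities. The answer is exactly $1$ when $r=2$, and it is $\Theta(\sqrt{\log r/r})$ in general.

\subsection{Our contribution}
\begin{enumerate}
\item We construct two assortative layers, with different hyperedge sizes, that jointly allow weak recovery. Each of them alone remains useless to every estimator even after its degree is multiplied by $c\sqrt{r/\log r}$.
\item We prove that this factor is optimal up to an absolute constant. The bound does not depend on the number of layers, their hyperedge sizes or their probability tensors.
\item For $r=2$, we prove that the threshold is the unit level set of a convex homogeneous function of the degrees. In particular, \eqref{eq:KS} is sharp for all degrees as soon as it is sharp for each layer separately.
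\end{enumerate}

\subsection{Related work}

\paragraph{Thresholds for several layers}
For graphs with two communities, additive lower bounds are known in the labeled and multi-layer models \cite{LMX15,GHL26}. For one uniform hypergraph, tightness of the KS bound was studied in \cite{GP23,GP24}. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ18} gave a variational formula for the threshold under a convexity condition on the interaction, which fails for assortative models. Mossel, Sly and Sohn \cite{MSS25} related weak recovery, detection and mutual information without this condition. We know of no earlier example of recovery at load below one in the symmetric HSBM, and of no earlier lower bound on the load that is uniform over all layers.

\paragraph{Concavity of mutual information}
For Gaussian observations, mutual information is jointly concave in the signal-to-noise ratios. This underlies the Hopf formula of Chen, Mourrat and Xia \cite{CMX22}. Kireeva and Mourrat \cite{KM23} showed that joint concavity fails for the Poisson observations that arise in sparse models. Their example consists of two asymmetric binary channels, and it is the closest precedent for our construction. We show that the failure changes recovery thresholds, measure its size, and show that it does not occur for symmetric binary observations.

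\paragraph{Methods}
Adding Poisson side information at the vertices and comparing derivatives of the free energy is the Hamilton--Jacobi approach of Dominguez and Mourrat \cite{DM24}. Our two optimization arguments are finite-dimensional forms of its comparison principle. The use of a few revealed labels to decouple the posterior comes from \cite{Mon08,CKPZ18}, and Lemma~\ref{lem:decouple} is a variant of the concentration theorem of Barbier and Panchenko \cite{BP22}. We replace convexity of the interaction by submodularity of entropy, through the rearrangement inequality of Lorentz \cite{Lor53}. The Fourier transform of symmetric log-likelihood ratios, used when $r=2$, is a standard tool in coding theory \cite{RU08}.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} derives the impossibility bound and the two-community theorem from two propositions, which are proved in Sections~\ref{sec:comparison} and~\ref{sec:vertex}. Section~\ref{sec:example} analyzes the construction. Appendix~\ref{app} contains some routine proofs.

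\section{Preliminaries}\label{sec:prelim}

\subsection{Model parameters and assumptions}

Fix $r\ge2$. We write $\E_a$ for the uniform average over $a\in[r]$ or $a\in[r]^q$, and $\langle f,g\rangle=\E_a[f(a)g(a)]$. A \emph{relabeling} is a permutation of $[r]$.

\begin{definition}[Layer]
A \emph{layer} of size $q\ge2$ is a non-constant tensor $\bP:[r]^q\to[0,\infty)$ with $\E_a\bP(a)=1$ that is invariant under permutations of its $q$ arguments and under relabelings.
\end{definition}

\begin{definition}[Symmetric non-uniform HSBM]
Let $\bP_1,\dots,\bP_K$ be layers of sizes $q_1,\dots,q_K$, and let $d\in[0,\infty)^K$. The labels $\sigma(x)$, $x\in[n]$, are independent and uniform on $[r]$. Given $\sigma$, each $q_k$-set $e$ belongs to $G^{(k)}$ independently with probability
\[
p_{k,e}=d_k\,\bP_k(\sigma(e))\Big/\binom n{q_k-1}.
\]
We observe $G=(G^{(1)},\dots,G^{(K)})$.
\end{definition}

All parameters are known and fixed as $n\to\infty$. By invariance, $\bP_k$ still has mean one when one argument is fixed, so every community has asymptotic degree $d_k$ in $G^{(k)}$.

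The overlap $\ov(\sigma,\hat\sigma)$ is the fraction of vertices on which $\sigma$ and $\hat\sigma$ agree, maximized over relabelings of $\sigma$. It is at least $1/r$. Weak recovery is \emph{possible} if $\limsup_n\E\ov(\sigma,\hat\sigma)>1/r$ for some randomized estimator $\hat\sigma(G)$, with no restriction on running time. Otherwise it is \emph{impossible}. Our positive results hold along every subsequence, so they also hold with $\liminf$. Since hyperedges can be deleted at random, possibility is monotone in $d$.

\begin{definition}[Load and gain]
Let $d_k^\star$ be the supremum of the degrees at which weak recovery from $G^{(k)}$ alone is impossible. The \emph{load} is $\ell(d)=\sum_k d_k/d_k^\star$. The \emph{gain} $\Gamma_r$ is the supremum of $1/\ell(d)$ over all models with $r$ communities in which weak recovery is possible.
\end{definition}

The threshold $d_k^\star$ is finite by Proposition~\ref{prop:comparison} below, and it is positive by the following lemma, proved in Appendix~\ref{app}. Taking $K=1$ shows that $\Gamma_r\ge1$.

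\begin{lemma}\label{lem:percolation}
Every layer of size $q$ has $d^\star\ge1/(q-1)$.
\end{lemma}

\subsection{Channels and the free energy of one vertex}

Let $\cS=\{f:[r]\to[0,\infty):\E_af(a)=1\}$. We use two classes of measures on $\cS$, both invariant under relabelings.
\begin{itemize}
\item $\cM$ is the weakly compact set of invariant probability measures. We view $\mu\in\cM$ as the channel that maps $a$ to a sample from $f(a)\mu(df)$. For a uniform input, the output $f$ has law $\mu$ and the posterior is $f/r$.
\item $\cN$ is the cone of finitely supported invariant finite measures.
\end{itemize}
The noiseless channel $\pin\in\cM\cap\cN$ is uniform on the $r$ functions $r\1_{\{a\}}$. With $h(u)=u\log u-u+1$, put
\[
\cK(\nu,\mu)=\iint h(\langle g,f\rangle)\,\nu(dg)\mu(df),\qquad
\cI(\nu)=\cK(\nu,\pin)=\int\E_ah(f(a))\,\nu(df).
\]
For $\mu\in\cM$, $\cI(\mu)$ is the mutual information of the channel, and Jensen's inequality gives $\cK(\nu,\mu)\le\cI(\nu)$. The layers enter through
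\begin{equation}\label{eq:Xi}
\xi_k(\mu)=\frac1{q_k}\int h\bigl(\langle\bP_k,f_1\otimes\dots\otimes f_{q_k}\rangle\bigr)\prod_{i=1}^{q_k}\mu(df_i),\qquad
\Xi=\sum_{k=1}^Kd_k\xi_k .
\end{equation}

For $\nu\in\cN$, let $Y$ be a Poisson process on $\cS$, with intensity $f(a)\nu(df)$ under $\dP_a$ and with intensity $\nu$ under $\dQ$. Then $L_a=d\dP_a/d\dQ=\prod_{f\in Y}f(a)$. Let $\dP=\E_a\dP_a$ and $L=\E_aL_a$. The \emph{vertex free energy} is
\begin{equation}\label{eq:psi}
\psi(\nu)=D(\dP\,\|\,\dQ)=\E_\dQ h(L)=\cI(\nu)-I(a;Y),
\end{equation}
where $a$ is uniform and $Y\sim\dP_a$ in the last term. For a real function $V$ on a set $\cD\subset\cN$, define
\[
V^*(\mu)=\sup_{\nu\in\cD}\{\cK(\nu,\mu)-V(\nu)\},\qquad\mu\in\cM .
\]
For $\psi$ we take $\cD=\cN$. From \eqref{eq:psi},
\begin{equation}\label{eq:logr}
\psi(\nu)\ge\cI(\nu)-\log r,\qquad 0\le\psi^*(\mu)\le\log r .
\end{equation}

\section{Main results}\label{sec:main}

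\subsection{The order of the gain}

\begin{theorem}[Gain from combining layers]\label{thm:gain}
There are absolute constants $c,C>0$ such that, for every $r\ge2$,
\[
c\sqrt{\frac r{\log r}}\le\Gamma_r\le C\sqrt{\frac r{\log r}} .
\]
More precisely:
\begin{enumerate}[(i)]
\item (Impossibility) For any number of layers of any sizes, weak recovery is impossible if $\ell(d)<C^{-1}\sqrt{\log r/r}$.
\item (Two layers attain the bound) For all sufficiently large $r$, weak recovery is possible in Example~\ref{ex:main}, and this model has $\ell(d)\le c^{-1}\sqrt{\log r/r}$.
\end{enumerate}
\end{theorem}

The lower bound on $\Gamma_r$ for the remaining values of $r$ follows from $\Gamma_r\ge1$.

\begin{example}[A pure layer and a faint layer]\label{ex:main}
For $z\in[r]$, let $g_z=1-\frac1r+\1_{\{z\}}\in\cS$. Take
\begin{align*}
\bP_1&=\E_z(r\1_{\{z\}})^{\otimes q_1},& q_1&=r,& d_1&=50\,r^{-3/2}\sqrt{\log r},\\
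\bP_2&=\E_z\,g_z^{\otimes q_2},& q_2&=\lceil r^{5/2}\sqrt{\log r}\,\rceil,& d_2&=50\log r .
\end{align*}
Every hyperedge has a hidden color $z$. In the first layer, all its vertices belong to community $z$. In the second, community $z$ is about twice as frequent as any other. Both layers are assortative, and their signal matrices commute.
\end{example}

To see where the factor comes from, consider two hyperedges that share a vertex. The mutual information between their colors is $\log r$ if both are pure, of order $r^{-3}$ if both are faint, and of order $r^{-1}$ if there is one of each. The mixed term exceeds the geometric mean of the other two by a factor of order $\sqrt{r/\log r}$. The hyperedge sizes are chosen so that the two layers have about the same number of hyperedges at comparable loads.

\subsection{Two communities}

Define
\[
\Lambda(d)=\inf\Bigl\{\lambda\ge0:\ \sum_{k=1}^Kd_k\xi_k(\mu)\le\lambda\psi^*(\mu)\ \text{ for all }\mu\in\cM\Bigr\}.
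\]
This function is positively homogeneous and subadditive, hence convex.

\begin{theorem}[Convexity for two communities]\label{thm:binary}
Let $r=2$. Weak recovery is possible if $\Lambda(d)>1$ and impossible if $\Lambda(d)<1$. In particular, it is impossible whenever $\ell(d)<1$, so that $\Gamma_2=1$.
\end{theorem}

For $r=2$, the KS bound of a layer is $d_k^{\rm KS}=1/((q_k-1)\lambda_k^2)$, where $\lambda_k=\E_a[\bP_k(a)(-1)^{a_1+a_2}]$. Theorem~\ref{thm:binary} gives the following converse to \eqref{eq:KS}.

\begin{corollary}[Tightness of the KS bound is preserved under unions]\label{cor:KS}
Let $r=2$, and suppose that for every $k$, weak recovery from $G^{(k)}$ alone is impossible at all degrees below $d_k^{\rm KS}$. Then weak recovery from $G$ is impossible whenever $\sum_k(q_k-1)d_k\lambda_k^2<1$.
\end{corollary}

The hypothesis is also necessary, since all but one of the degrees may be zero. It holds for graphs \cite{MNS15}. For layers that take one value on monochromatic tuples and another elsewhere, it holds if $q_k\le4$ and $\lambda_k>0$, or if $\lambda_k\ge1/5$ \cite{GP23}, and also if $q_k\le6$ and $|\lambda_k|$ is small \cite{GP24}. The threshold attained in \cite{FSZ26} is therefore optimal for every union of such layers.

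\subsection{Discussion}

\paragraph{What the union recovers}
In Example~\ref{ex:main}, the sum in \eqref{eq:KS} tends to zero as $r$ grows, and we do not claim an efficient algorithm. The gain is also specific to weak recovery. Indeed, \eqref{eq:load} below and \eqref{eq:logr} give $I(\sigma;G)\le n\Xi(\pin)+o(n)\le\ell(d)\,n\log r+o(n)$, so the load bounds the fraction of the entropy of $\sigma$ that can be learned.

\paragraph{Remaining questions}
Our impossibility results use invariance under relabelings, whereas the algorithm of \cite{FSZ26} allows general tensors. We do not know the gain in that larger class, or the smallest $r$ with $\Gamma_r>1$.

\paragraph*{Notation}
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Proof of Theorems~\ref{thm:gain}(i) and~\ref{thm:binary}}\label{sec:proof}

\subsection{Reduction to one vertex}

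The first proposition bounds the threshold from both sides, with no convexity assumption on the layers.

\begin{proposition}[Comparison principle]\label{prop:comparison}\leavevmode
\begin{enumerate}[(a)]
\item If $\Xi(\mu)>\psi^*(\mu)$ for some $\mu\in\cM$, then weak recovery is possible.
\item Let $V$ be a convex function on a convex set $\cD\subset\cN$, with $V\ge\psi$ on $\cD$. If $\Xi\le\lambda V^*$ on $\cM$ for some $\lambda\in(0,1)$, then weak recovery is impossible.
\end{enumerate}
\end{proposition}

Part (a), applied to one layer, gives $d_k^\star\xi_k\le\psi^*$. This shows that $d_k^\star<\infty$, since $\xi_k(\pin)>0$. Summing over the layers,
\begin{equation}\label{eq:load}
\Xi\le\ell(d)\,\psi^* .
\end{equation}
It remains to find a convex $V\ge\psi$ such that $V^*$ is not much smaller than $\psi^*$. For this we compare $\psi$ with the square of a linear functional. From now on,
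\[
R=\sqrt{r\log r},\qquad T=r^{2/3},\qquad\omega(s)=\min(s^2,|s|^{7/4}).
\]
Let $J(\nu)=\beta(\nu)+R\,\alpha(\nu)$, where
\begin{equation}\label{eq:J}
\alpha(\nu)=\int\E_a\bigl[f(a)\1_{f(a)>T}\bigr]\nu(df),\qquad
\beta(\nu)=\int\E_a\bigl[\omega(f(a)-1)\1_{f(a)\le T}\bigr]\nu(df).
\end{equation}

\begin{proposition}[Size of the vertex free energy]\label{prop:vertex}
There are absolute constants $c_1,C_1,c_2>0$ such that, for $r\ge3$ and $\nu\in\cN$,
\begin{align}
\psi(\nu)&\le C_1J(\nu)^2/R\qquad\text{if }J(\nu)\le c_1\log r,\label{eq:upper}\\
\psi(\nu)&\ge c_2\min\bigl(J(\nu)^2,R\,J(\nu)\bigr)/r .\label{eq:lower}
\end{align}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:gain}(i)}

The case $r=2$ is covered by Theorem~\ref{thm:binary}, so let $r\ge3$. Put $A=C_1/R$ and $J_0=c_1\log r$. By \eqref{eq:upper}, the convex function $V=AJ^2$ dominates $\psi$ on $\cD=\{J\le J_0\}$.

Fix $\mu\in\cM$, and let $N$ be the least number such that $\cK(\nu,\mu)\le NJ(\nu)$ for all $\nu\in\cN$. It is finite because $\cK(\nu,\mu)\le\cI(\nu)\le CJ(\nu)$. By homogeneity,
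\[
V^*(\mu)=\max_{0\le z\le J_0}(Nz-Az^2)\ge\min\Bigl(\frac{N^2}{4A},AJ_0^2\Bigr)\ge c\,\frac Rr\min(rN^2,\log r).
\]
If $N\le c_2R/r$, then \eqref{eq:lower} gives $\psi^*(\mu)\le rN^2/(4c_2)$. Otherwise, \eqref{eq:logr} gives $\psi^*(\mu)\le\log r\le rN^2/c_2^2$. In both cases,
\[
\psi^*(\mu)\le C\min(rN^2,\log r)\le C\,\frac rR\,V^*(\mu).
\]
With \eqref{eq:load}, we obtain $\Xi\le C\ell(d)\sqrt{r/\log r}\;V^*$, and Proposition~\ref{prop:comparison}(b) concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:binary}}

We show that $\psi$ is convex on $\cN$ when $r=2$. The function $\varphi(x)=(1+x)\log(1+x)-x\log x$ satisfies $\varphi''(x)=-1/(x(1+x))$. Two integrations by parts give
\[
\int_0^\infty\varphi(x)x^{-z-1}dx=\frac{\pi}{z(1-z)\sin\pi z},\qquad0<\operatorname{Re}z<1 .
\]
Mellin inversion on the line $\operatorname{Re}z=1/2$ yields, for $u,v\ge0$,
\[
(u+v)\log(u+v)-u\log u-v\log v=\int_\R\frac{2\,u^{1/2+is}v^{1/2-is}}{(1+4s^2)\cosh\pi s}\,ds,
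\]
where both sides vanish if $uv=0$. At $(u,v)=(L_1,L_2)$, the left side has expectation $2H(a\mid Y)$ under $\dQ$. By \eqref{eq:psi} and the exponential formula for Poisson processes,
\[
\psi(\nu)=\cI(\nu)-\log2+\int_\R\exp\Bigl(\int\bigl(f(1)^{1/2+is}f(2)^{1/2-is}-1\bigr)\nu(df)\Bigr)\frac{ds}{(1+4s^2)\cosh\pi s}.
\]
Exchanging the two labels preserves $\nu$ and conjugates the exponent. The exponent is therefore a \emph{real} linear function of $\nu$, and $\psi$ is convex.

Proposition~\ref{prop:comparison} with $V=\psi$ now gives the first statement. The second follows because $\Lambda(d)\le\ell(d)$ by \eqref{eq:load}.\qed

\section{The comparison principle}\label{sec:comparison}

\subsection{Poisson observations}

A \emph{factor} is a function $g:[r]^q\to[0,\infty)$ with $q\ge1$. To observe $g$ at rate $\rho$ is to observe, for each $e\in[n]^q$, a Poisson count with mean $\rho n^{1-q}g(\sigma(e))$. Let $\cO$ consist of the observations of finitely many factors, with all counts independent given $\sigma$. In the null model every factor is replaced by $1$. Let $Z$ be the likelihood ratio of $\cO$ with respect to the null model, and define the free energy $F_n=n^{-1}\E\log Z\ge0$. Expectations refer to the planted model.

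Let the rate of $g$ increase like a time parameter, and put $u_e=\E[g(\sigma(e))\mid\cO]$. Given the past, the count at $e$ jumps at rate $n^{1-q}u_e$, and such a jump multiplies $Z$ by $u_e$. Between jumps, $\log Z$ has derivative $-n^{1-q}\sum_e(u_e-1)$. Hence $n^{-1}\log Z$ has drift $n^{-q}\sum_eh(u_e)$, and
\begin{equation}\label{eq:derivative}
\partial_\rho F_n=n^{-q}\sum_e\E\,h(u_e).
\end{equation}
This derivative is continuous and nonnegative. By Jensen's inequality it is nondecreasing in every rate. For the same reason, if $Z'$ is the likelihood ratio after $\rho$ is increased by $\delta$, then
\begin{equation}\label{eq:increment}
\E[\log Z'-\log Z\mid\cO]\ge\delta n^{1-q}\sum_eh(u_e).
\end{equation}

\begin{lemma}\label{lem:variance}
For factors $g_i$ of sizes $q_i$ and rates $\rho_i$, we have
$\Var(\log Z)\le2n\exp\bigl(\sum_i\rho_iq_i\|g_i-1\|_\infty^2\bigr)$.
\end{lemma}

\begin{proof}
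Generate each count by running an independent unit-rate Poisson process up to the required mean. Group $\sigma(x)$ with the processes of the tuples whose first entry is $x$. These $n$ groups are independent. The likelihood ratio $Z_x$ of the counts on tuples avoiding $x$ does not depend on the $x$-th group, so the Efron--Stein inequality gives $\Var(\log Z)\le\sum_x\E\log^2(Z/Z_x)$.

Condition on the counts avoiding $x$. Then $W=Z/Z_x$ is the likelihood ratio of the other counts. Writing $\E_0$ for the null expectation, we have $\E\log^2W=\E_0[W\log^2W]\le1+\E_0W^2$. Now $W$ is a mixture over $\sigma$ of Poisson likelihood ratios, and each of these has null second moment at most $\exp(\sum_i\rho_iq_i\|g_i-1\|_\infty^2)$. Jensen's inequality finishes the proof.
\end{proof}

For $t\ge0$ and $\nu\in\cN$, let $\cO(t,\nu)$ observe each layer $\bP_k$ at rate $td_k/q_k$ and each $f$ in the support of $\nu$ at rate $\nu(\{f\})$. Write $F_n(t,\nu)$ for its free energy. Let $f_x=r\Pr(\sigma(x)=\cdot\mid\cO(t,\nu))$, and let $\mu_n(t,\nu)\in\cM$ be the law of $f_x$, which does not depend on $x$. Then
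\begin{equation}\label{eq:gradient}
F_n(0,\nu)=\psi(\nu),\qquad\frac d{ds}F_n(t,\nu+s\nu')=\cK\bigl(\nu',\mu_n(t,\nu+s\nu')\bigr).
\end{equation}
Adding $\theta\pin$ to $\nu$ reveals the labels of $\Poi(\theta n)$ independent uniform vertices. The derivative in this direction is $\cI(\mu_n)\in[0,\log r]$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:poisson}
Weak recovery is possible from $G$ if and only if it is possible from $\cO(1,0)$. Moreover, it is impossible from an observation $\cO$ if $I(\sigma(x);\cO,\sigma(y)\mid x,y)\to0$ for independent uniform vertices $x,y$.
\end{lemma}

\subsection{The derivative in the degree}

Let $B=\max_k\|\bP_k\|_\infty$. For $g\in[0,B]^r$, write $\cK(g,\mu)=\int h(\langle g,f\rangle)\mu(df)$. Formula \eqref{eq:Xi} makes sense for all probability measures $\mu,\mu'$ on $\cS$. Replacing $\mu$ by $\mu'$ in one coordinate at a time gives
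\begin{equation}\label{eq:telescope}
\Xi(\mu)-\Xi(\mu')=\int\bigl(\cK(g,\mu)-\cK(g,\mu')\bigr)\tau(dg).
\end{equation}
Here $g$ is a tensor $\bP_k$ contracted with $q_k-1$ samples from $\mu$ and $\mu'$, and $\tau$ is a positive measure on $[0,B]^r$ of mass $\sum_kd_k$. It is invariant under relabelings if $\mu$ and $\mu'$ are.

\begin{lemma}[Decoupling]\label{lem:decouple}
For every $\gamma>0$ there is $\eta>0$ with the following property. Fix $\delta>0$ and a bound on the mass of $\nu$. For all large $n$, uniformly in $\nu$ and $t\in[0,1]$,
\[
\Delta:=\cI(\mu_n(t,\nu+\delta\pin))-\cI(\mu_n(t,\nu))\le\eta
\quad\Longrightarrow\quad
|\partial_tF_n(t,\nu)-\Xi(\mu_n(t,\nu))|\le\gamma .
\]
\end{lemma}

\begin{proof}
Write $\cO,\mu$ for the observation and the channel at $(t,\nu)$, and $\cO^+,\mu^+$ for those with the additional revealed labels. Thus $\Delta=I(\sigma(x);\cO^+\mid\cO)$. We write $o_\eta(1)$ for bounds that tend to zero with $\eta$ and do not depend on $n,\delta,t,\nu$.

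\textbf{Factorization.} Let $e=(x_1,\dots,x_q)$ be uniform in $[n]^q$. For large $n$, at least $q$ additional labels are revealed with probability at least $1/2$. Hence
\[
I\bigl(\sigma(x_j);\sigma(x_1),\dots,\sigma(x_{j-1})\mid\cO,e\bigr)\le2\eta\qquad(j\le q).
\]
By the chain rule, the expected relative entropy between the posterior of $\sigma(e)$ and the product of its marginals is at most $2q\eta$. Let $\hat\mu=n^{-1}\sum_x\delta_{f_x}$. Pinsker's inequality, \eqref{eq:derivative} and the uniform continuity of $h$ on $[0,B]$ give
\[
|\partial_tF_n-\E\,\Xi(\hat\mu)|\le o_\eta(1).
\]

\textbf{Concentration of $\hat\mu$.} Fix $g\in[0,B]^r$. Add to $\cO$ the factor $g$ at rate $\delta'=\delta/B$, and let $X=(\log Z'-\log Z)/(\delta'n)$. By \eqref{eq:increment}, $\cK(g,\hat\mu)\le\E[X\mid\cO]$. By Lemma~\ref{lem:variance}, $\E|X-\E X|\to0$.

The new counts can be simulated from $\cO^+$, by keeping each additional revealed vertex $x$ with probability $g(\sigma(x))/B$. Therefore \eqref{eq:derivative}, Jensen's inequality and Pinsker's inequality give
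\[
\E X\le\cK(g,\mu^+)\le\cK(g,\mu)+o_\eta(1).
\]
It follows that the positive part of $\cK(g,\hat\mu)-\cK(g,\mu)$ has expectation at most $o_\eta(1)+o(1)$. This variable has mean zero, so the same holds for its absolute value.

The maps $g\mapsto\cK(g,\cdot)$ are uniformly equicontinuous. Choosing first a fine net of $[0,B]^r$, then $\eta$ small, and then $n$ large, we make $\E\sup_g|\cK(g,\hat\mu)-\cK(g,\mu)|$ as small as we wish. Now apply \eqref{eq:telescope} to $\hat\mu$ and $\mu$.
\end{proof}

The hypothesis of Lemma~\ref{lem:decouple} may fail at a phase transition. After smoothing, one inequality nevertheless holds everywhere. For $\eps>0$, let $\bar F_n(t,\nu)$ and $\bar\mu_n(t,\nu)$ be the averages of $F_n(t,\nu+\theta\pin)$ and $\mu_n(t,\nu+\theta\pin)$ over $\theta$ uniform in $[0,\eps]$.

\begin{lemma}\label{lem:smoothed}
For fixed $\eps>0$, we have $\partial_t\bar F_n(t,\nu)\ge\Xi(\bar\mu_n(t,\nu))-o(1)$, uniformly over $t\in[0,1]$ and $\nu$ of bounded mass.
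\end{lemma}

\begin{proof}
Write $\mu_\theta=\mu_n(t,\nu+\theta\pin)$. The function $\cI(\mu_\theta)$ is nondecreasing with values in $[0,\log r]$, so $\cI(\mu_{\theta+\delta})-\cI(\mu_\theta)$ has average at most $\delta\log r/\eps$. Take $\delta=\gamma\eta\eps/\log r$. Then Lemma~\ref{lem:decouple} applies outside a fraction $\gamma$ of the values of $\theta$. Since $\partial_tF_n$ and $\Xi$ are bounded and $\gamma$ is arbitrary, $\partial_t\bar F_n=\E_\theta\Xi(\mu_\theta)+o(1)$.

It remains to show that $\E_\theta\xi_k(\mu_\theta)\ge\xi_k(\bar\mu_n)$, although $\xi_k$ need not be convex. Put $q=q_k$, and draw $(a_1,\dots,a_q)$ from $\bP_k/r^q$. Pass each $a_i$ independently through the channel $\sigma(1)\mapsto\cO(t,\nu+\theta_i\pin)$, and call the output $W_i$. As each $a_i$ is uniform,
\[
\Theta(\theta_1,\dots,\theta_q):=\int h\bigl(\langle\bP_k,f_1\otimes\dots\otimes f_q\rangle\bigr)\prod_i\mu_{\theta_i}(df_i)=\sum_iH(W_i)-H(W_1,\dots,W_q).
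\]
Fix $j<q$, and let $\varphi(u,v)$ be $\Theta$ with its first $j$ arguments equal to $u$, the next equal to $v$, and the others fixed. For $u<v$, represent an output at level $v$ as an output at level $u$ together with additional counts. Then
\[
\varphi(u,u)+\varphi(v,v)-\varphi(u,v)-\varphi(v,u)=I(W';W''\mid W)\ge0,
\]
where $W$ consists of all outputs used in $\varphi(u,u)$, and $W',W''$ are the additional counts in the first $j$ coordinates and in coordinate $j+1$. So $\E\varphi(\theta,\theta)\ge\E\varphi(\theta,\theta')$ for independent uniform $\theta,\theta'$. Applying this for $j=q-1,\dots,1$ gives $\E\Theta(\theta,\dots,\theta)\ge\E\Theta(\theta_1,\dots,\theta_q)$ with independent $\theta_i$. The right side equals $q\,\xi_k(\bar\mu_n)$.
\end{proof}

\subsection{From free energy to weak recovery}

The following relation is of the kind established in \cite{MSS25}. We include a proof for our setting.

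\begin{lemma}\label{lem:recovery}
If weak recovery is impossible, then $F_n(1,0)\to0$. Conversely, if $F_n(t,0)\to0$ for some $t>1$, then weak recovery is impossible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poisson} we may work with $\cO=\cO(1,0)$. Suppose that weak recovery is impossible. Let $X$ be the fraction of vertices on which $\sigma$ agrees with a sample from the posterior. Since $X$ is at most their overlap, for uniform $e\in[n]^q$ we have
\[
\E\sum_{a\in[r]^q}\Pr(\sigma(e)=a\mid\cO,e)^2=\E X^q\le r^{-q}+o(1).
\]
The posterior of $\sigma(e)$ is therefore asymptotically uniform. By \eqref{eq:derivative}, $F_n(1,0)\le\partial_tF_n(1,0)\to0$.

For the converse we may assume $d\ne0$. For $\theta\le\eps$, convexity in $t$ gives
\[
(t-1)\,\partial_tF_n(1,\theta\pin)\le F_n(t,\theta\pin)\le\eps\log r+o(1).
\]
By Lemma~\ref{lem:smoothed}, $\Xi(\bar\mu_n(1,0))\le\eps\log r/(t-1)+o(1)$.

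The only zero of $\Xi$ on $\cM$ is the point mass at the constant function. Indeed, the support of any other $\mu\in\cM$ contains the orbit of a non-constant function, and this orbit spans $\R^r$. So $\xi_k(\mu)=0$ would force $\bP_k\equiv1$. By compactness, $\limsup_n\cI(\bar\mu_n(1,0))\to0$ as $\eps\to0$. For every $\theta>0$, at least one uniform vertex is revealed with probability $1-o(1)$. Thus
\[
I(\sigma(x);\cO,\sigma(y)\mid x,y)\le\cI(\bar\mu_n(1,0))+o(1),
\]
and Lemma~\ref{lem:poisson} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comparison}}

In both parts we choose $\nu_1,\dots,\nu_m\in\cN$ independently of $n$ and optimize over $s\in[0,\infty)^m$ with $|s|=\sum_js_j\le1$. We write $\nu_s=\sum_js_j\nu_j$.

\textbf{Part (a).} Fix $\mu_0\in\cM$ with $\Xi(\mu_0)>\psi^*(\mu_0)$, and fix $\gamma,\eps>0$. If $g$ has mean $b>0$, then $\cK(g,\mu)=b\,\cK(g/b,\mu)+h(b)$ for every $\mu\in\cM$. So \eqref{eq:telescope} provides, for each $\mu\in\cM$, an invariant finite measure $\nu$ on $\cS$ with $\Xi(\mu)-\Xi(\mu_0)=\cK(\nu,\mu)-\cK(\nu,\mu_0)$. Approximate it by an element of $\cN$. By continuity and compactness, there are $\nu_1,\dots,\nu_m\in\cN$ such that every $\mu\in\cM$ satisfies, for some $j$,
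\[
\Xi(\mu)-\Xi(\mu_0)>\cK(\nu_j,\mu)-\cK(\nu_j,\mu_0)-\gamma .
\]
Consider
\[
\Phi(s)=\bar F_n(1-|s|,\nu_s)+\sum_js_j\bigl(\Xi(\mu_0)-\cK(\nu_j,\mu_0)-2\gamma\bigr).
\]
Put $\mu=\bar\mu_n(1-|s|,\nu_s)$. For large $n$, \eqref{eq:gradient} and Lemma~\ref{lem:smoothed} give
\[
\partial_{s_j}\Phi\le-\Xi(\mu)+\cK(\nu_j,\mu)+\Xi(\mu_0)-\cK(\nu_j,\mu_0)-\gamma,
\]
which is negative for some $j$. Hence a minimizer of $\Phi$ has $|s|=1$, and
\[
F_n(1,0)+\eps\log r\ge\Phi(0)\ge\psi(\nu_s)+\Xi(\mu_0)-\cK(\nu_s,\mu_0)-2\gamma\ge\Xi(\mu_0)-\psi^*(\mu_0)-2\gamma .
\]
Taking $\gamma,\eps$ small gives $\liminf_nF_n(1,0)>0$. By Lemma~\ref{lem:recovery}, weak recovery is possible.

\textbf{Part (b).} Replace $d$ by $d/\lambda$. By Lemma~\ref{lem:recovery}, it suffices to prove that $\Xi\le V^*$ implies $F_n(1,0)\to0$. Fix $\gamma>0$. By compactness there are $\nu_1,\dots,\nu_m\in\cD$ such that every $\mu\in\cM$ satisfies, for some $j$,
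\[
\Xi(\mu)<\cK(\nu_j,\mu)-V(\nu_j)+\gamma .
\]
Maximize
\[
\Phi(s,\theta)=F_n(1-|s|,\nu_s+\theta\pin)-\sum_js_j\bigl(V(\nu_j)-2\gamma\bigr)-\theta^2/\gamma
\]
over $s$ and $\theta\ge0$. Since $0\le\partial_\theta F_n\le\log r$, a maximizer $(s,\theta)$ exists and has $\theta\le\gamma\log r$.

We check that Lemma~\ref{lem:decouple} applies at this point. Let $\varphi(u)=F_n(1-|s|,\nu_s+u\pin)$. We have $\varphi'(\theta)\ge2\theta/\gamma$, with equality if $\theta>0$. Convexity of $\varphi$ and maximality give
\[
2\delta\varphi'(\theta)+\delta\Delta\le\varphi(\theta+2\delta)-\varphi(\theta)\le(4\delta\theta+4\delta^2)/\gamma,
\]
where $\Delta=\varphi'(\theta+\delta)-\varphi'(\theta)$. Thus $\Delta\le\eta$ for $\delta=\gamma\eta/4$. With $\mu=\mu_n(1-|s|,\nu_s+\theta\pin)$ and $n$ large, we obtain
\[
\partial_{s_j}\Phi\ge-\Xi(\mu)+\cK(\nu_j,\mu)-V(\nu_j)+\gamma,
\]
which is positive for some $j$. Hence $|s|=1$. Then $\sum_js_jV(\nu_j)\ge V(\nu_s)\ge\psi(\nu_s)$, so
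\[
F_n(1,0)=\Phi(0,0)\le\psi(\nu_s+\theta\pin)-\psi(\nu_s)+2\gamma\le\gamma(2+\log^2r).
\]
Since $\gamma$ is arbitrary, the proof is complete.\qed

\section{The free energy of one vertex}\label{sec:vertex}

We prove Proposition~\ref{prop:vertex}. By \eqref{eq:derivative} and \eqref{eq:gradient}, $\psi$ is nondecreasing in $\nu$, and $s\mapsto\psi(s\nu)$ is convex and vanishes at zero. We abbreviate $\alpha(\nu),\beta(\nu),J(\nu)$ to $\alpha,\beta,J$.

\subsection{Proof of \eqref{eq:upper}}

\begin{lemma}\label{lem:permutation}
Let $u,v:[r]\to[-r,r]$ with $\E_au(a)=0$. Let $\pi$ be a uniform relabeling and $S=\langle u\circ\pi,v\rangle$. Then
\[
\E\min(S^2,|S|)\le Cr^{-3/4}\,\E_a\omega(u(a))\,\E_a\omega(v(a)).
\]
\end{lemma}

\begin{proof}
Put $x_{ab}=u(a)v(b)/r$, so that $S=\sum_bx_{\pi(b)b}$ and $\E S=0$. Write $S=S_1+S_2$, where $S_1$ and $S_2$ are the centered sums of the terms with $|x_{ab}|\le1$ and with $|x_{ab}|>1$. The variance formula for permutation sums \cite{Hoe51} and the triangle inequality give
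\[
\E S_1^2\le\frac1{r-1}\sum_{|x_{ab}|\le1}x_{ab}^2,\qquad\E|S_2|\le\frac2r\sum_{|x_{ab}|>1}|x_{ab}| .
\]
Also $\min(S^2,|S|)\le4S_1^2+2|S_2|$. It therefore suffices to show that
\[
\min(x_{ab}^2,|x_{ab}|)\le r^{-7/4}\omega(u(a))\,\omega(v(b)).
\]
If $|u(a)|,|v(b)|\ge1$, bound the left side by $|x_{ab}|^{7/4}$. Otherwise bound it by $x_{ab}^2$, and use $s^2=\omega(s)$ for $|s|\le1$ and $s^2\le r^{1/4}\omega(s)$ for $|s|\le r$.
\end{proof}

\begin{lemma}\label{lem:moderate}
With $\Omega=\Omega(\nu)=\int\E_a\omega(f(a)-1)\,\nu(df)$, we have $\psi(\nu)\le Cr^{-3/4}(\log r)\,\Omega^2e^{C\Omega}$.
\end{lemma}

\begin{proof}
Use the intensity $s\nu$, with $s\in[0,1]$. Put $M=(1+L)/2$ and $\varphi(s)=\E_\dQ h(M)$. Since $h(u)\le Ch((1+u)/2)$, we have $\psi(\nu)\le C\varphi(1)$.

Adding a point $f$ to $Y$ multiplies $M$ by $1+S_f\in(0,r]$, where
\[
S_f=\langle f-1,v\rangle,\qquad v(a)=\frac{L_a-1}{2M}\in[-1,r].
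\]
We have $\int S_f\,\nu(df)=0$ and $h(M(1+S))-h(M)=Mh(1+S)+SM\log M$. Hence
\[
\varphi'(s)=\E_\dQ\Bigl[M\int h(1+S_f)\,\nu(df)\Bigr].
\]
On the range of $S_f$ we have $h(1+S)\le C(\log r)\min(S^2,|S|)$. Since $2M\ge1$, we also have $M\omega(v(a))\le\omega(L_a-1)$. The invariance of $\nu$ and Lemma~\ref{lem:permutation} now give
\[
\varphi'(s)\le Cr^{-3/4}(\log r)\,\Omega\;\E_\dQ\omega(L_1-1).
\]
For $u\ge0$, the functions $\omega(u-1)$ and $u^{7/4}-1-\frac74(u-1)$ are within constant factors of each other. Therefore
\[
\E_\dQ\omega(L_1-1)\le C\bigl(\E_\dQ L_1^{7/4}-1\bigr)=C\Bigl(\exp\Bigl(s\int(f(1)^{7/4}-1)\,\nu(df)\Bigr)-1\Bigr)\le C\Omega e^{C\Omega}.
\]
Integrating over $s$ proves the lemma.
\end{proof}

We now replace the large values of each $f$ by exact observations of the label. Suppose that $f=\sum_iw_if_i$ is a convex combination in $\cS$. Replacing $\delta_f$ by $\sum_iw_i\delta_{f_i}$ in $\nu$ can only increase $\psi$, because forgetting the index $i$ recovers the original process under both $\dP$ and $\dQ$.

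Let $m_f=\E_a[f(a)\1_{f(a)>T}]$. If $m_f\le1/2$, write $f$ as $(1-m_f)f^\flat$ plus a combination of the functions $r\1_{\{a\}}$, where $f^\flat=f\1_{f\le T}/(1-m_f)$. If $m_f>1/2$, write all of $f$ as such a combination. In either case the functions $r\1_{\{a\}}$ receive total weight at most $2m_f$. Let $\nu^\flat\in\cN$ be the measure formed by the $f^\flat$ with their weights. By invariance and monotonicity,
\[
\psi(\nu)\le\psi(\nu^\flat+2\alpha\pin).
\]
Where $f\le T$, we have $|f^\flat-1|\le2|f-1|+2m_f$. The set where $f>T$ has density at most $m_f$, and $f^\flat=0$ there. Thus $\Omega(\nu^\flat)\le C(\beta+\alpha)\le CJ$, and also $\cI(\nu^\flat)\le C\Omega(\nu^\flat)\le CJ$.

The derivative of $\psi$ in the direction $\pin$ is $I(a;Y)$, which is at most $\cI$ by \eqref{eq:psi}. Using Lemma~\ref{lem:moderate}, $\alpha\le J/R$ and $\log r\le R$, we get
\[
\psi(\nu)\le\psi(\nu^\flat)+2\alpha\bigl(\cI(\nu^\flat)+2\alpha\log r\bigr)\le Cr^{-3/4}(\log r)J^2e^{CJ}+CJ^2/R .
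\]
If $J\le c_1\log r$ with $c_1$ small, then $e^{CJ}\le r^{1/8}$, and \eqref{eq:upper} follows.\qed

\subsection{Proof of \eqref{eq:lower}}

Let $w(u)=(u-1)(u\wedge\sqrt r-1)\ge0$ and $b=\int\E_aw(f(a))\,\nu(df)$.

\begin{lemma}\label{lem:quadratic}
For $r\ge3$, we have $\psi(\nu)\ge c\min(1,b^2/r)$.
\end{lemma}

\begin{proof}
By monotonicity we may assume that $0<b\le\sqrt r$. Let $\phi_f\in\R^r$ be the vector $f\wedge\sqrt r$ minus its mean. Put $U=\sum_{i\ne j}\phi_{f_i}^\top\phi_{f_j}$, where the $f_i$ are the points of $Y$. For a Poisson process of intensity $\zeta$,
\[
\E U=|m|^2,\qquad\E U^2=|m|^4+4m^\top Mm+2\tr M^2,
\]
where $m=\int\phi_f\,\zeta(df)$ and $M=\int\phi_f\phi_f^\top\zeta(df)$. Let $v=\int\E_a\phi_f(a)^2\,\nu(df)$. Since $(u\wedge\sqrt r-1)^2\le w(u)$, we have $v\le b$. Under both $\dQ$ and $\dP_1$, the matrix $M$ is positive semidefinite, annihilates the constants, and has trace $rv$.

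Under $\dQ$, invariance gives $m=0$ and $\tr M^2=(rv)^2/(r-1)$.

Under $\dP_1$, invariance gives $m=b\,(1,-\frac1{r-1},\dots,-\frac1{r-1})$. If $f(a)>2$, then
\[
0\le\phi_f(a)\le\sqrt r,\qquad\phi_f(a)\le3(f(a)\wedge\sqrt r-1),\qquad f(a)\le2(f(a)-1).
\]
Hence $M_{11}=\int\E_a[\phi_f(a)^2f(a)]\,\nu(df)\le2v+6\sqrt r\,b$. The matrix $M$ commutes with the relabelings that fix $1$. So $m$ is an eigenvector with eigenvalue $\frac r{r-1}M_{11}$, and $M$ is a scalar, at most $rv/(r-2)$, on the orthogonal complement of $m$ and the constants.

The law of $U$ is the same under every $\dP_a$. We conclude that
\[
\E_\dP U-\E_\dQ U\ge b^2,\qquad\E_\dP U^2+\E_\dQ U^2\le C(b^4+\sqrt r\,b^3+rb^2)\le Crb^2 .
\]
Finally, $(\sqrt L-1)^2\le h(L)$, so the Cauchy--Schwarz inequality gives
\[
(\E_\dP U-\E_\dQ U)^2\le\E_\dQ(\sqrt L-1)^2\;\E_\dQ\bigl[U^2(\sqrt L+1)^2\bigr]\le2\psi(\nu)\bigl(\E_\dP U^2+\E_\dQ U^2\bigr).\qedhere
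\]
\end{proof}

Since $\psi(s\nu)/s$ is nondecreasing, it suffices to prove that $\psi(\nu)\ge cJ^2/r$ when $0<J\le R$.

\textbf{Case 1: $\beta\ge J/2$.} As $T^{3/4}=\sqrt r$, for $0\le u\le T$ we have
\[
\omega(u-1)\le3w(u),\qquad\omega(u-1)\le C\frac{\sqrt r}{\log r}\,h(u).
\]
The second inequality gives $\cI(\nu)\ge cJ\log r/\sqrt r$. So there is an absolute constant $C_0$ such that $J\ge C_0\sqrt r$ implies $\cI(\nu)\ge2\log r$, and then \eqref{eq:logr} gives $\psi(\nu)\ge\log r\ge J^2/r$. If $J\le C_0\sqrt r$, the first inequality gives $b\ge J/6$, and Lemma~\ref{lem:quadratic} applies.

\textbf{Case 2: $R\alpha\ge J/2$.} Here $\alpha\le1$, and we must show that $\psi(\nu)\ge c\alpha^2\log r$. Let $\mathcal A$ be the event that, for some $a$, at least two points of $Y$ have $f(a)>T$. For a given $a$, the number of such points is Poisson, with mean $\alpha$ under $\dP_a$ and with mean at most $\alpha/T$ under $\dQ$. Thus
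\[
\dP(\mathcal A)\ge\frac{\alpha^2}6,\qquad\dQ(\mathcal A)\le\frac{r\alpha^2}{2T^2}=\frac{\alpha^2}{2r^{1/3}} .
\]
By Jensen's inequality, $\psi(\nu)\ge\dP(\mathcal A)\bigl(\log\frac{\dP(\mathcal A)}{\dQ(\mathcal A)}-1\bigr)$. This is at least $c\alpha^2\log r$ when $r$ exceeds an absolute constant. For the remaining values of $r$, use $w(u)\ge u/3$ for $u>T$. It gives $b\ge\alpha/3$, and Lemma~\ref{lem:quadratic} applies again.\qed

\section{Proof of Theorem~\ref{thm:gain}(ii)}\label{sec:example}

In terms of $R$, Example~\ref{ex:main} has
\[
q_1=r,\qquad d_1=50R/r^2,\qquad q_2=\lceil r^2R\rceil,\qquad d_2=50R^2/r .
\]

\subsection{Each layer is far below its threshold}

Lemma~\ref{lem:percolation} gives $d_1/d_1^\star\le50R/r$. We show that $d_2^\star\ge cR$, which yields $\ell(d)\le CR/r=C\sqrt{\log r/r}$. We use the following consequence of Taylor's formula:
\begin{equation}\label{eq:taylor}
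\frac1re^y+\frac{r-1}re^{-y/(r-1)}-1\le\frac{y^2e^y}r,\qquad y\ge0 .
\end{equation}

Let $\nu_0\in\cN$ be the uniform probability measure on the functions $g_z$. Fix $\mu\in\cM$ and put $m=r^{-2}\int\E_a(f(a)-1)^2\mu(df)$. We have $\langle g_z,f\rangle=1+(f(z)-1)/r$, and $s^2/3\le h(1+s)\le s^2$ for $|s|\le1$. Therefore
\[
m/3\le\cK(\nu_0,\mu)\le m .
\]

\textbf{Upper bound on $\xi_2$.} Let $X_z=\prod_{i\le q_2}\langle g_z,f_i\rangle$, with independent $f_i\sim\mu$, and let $y=q_2m$. Then $q_2\xi_2(\mu)=\E h(\E_zX_z)$. By convexity this is at most $q_2\cK(\nu_0,\mu)\le y$. It is also at most $\Var(\E_zX_z)$. Since
\[
\E X_z^2=(1+m)^{q_2},\qquad\E X_zX_{z'}=\Bigl(1-\frac m{r-1}\Bigr)^{q_2}\quad(z\ne z'),
\]
this variance is at most $y^2e^y/r$ by \eqref{eq:taylor}. Using the variance bound for $y\le\frac12\log r$ and the first bound otherwise, we find that $q_2\xi_2(\mu)\le Cy^2/\log r$ for every $y$. As $R\le r$,
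\begin{equation}\label{eq:xi2}
\xi_2(\mu)\le\min\Bigl(m,\frac{Cq_2m^2}{\log r}\Bigr)\le\frac CR\min(rm,r^3m^2).
\end{equation}

\textbf{A convex majorant.} For the intensity $s\nu_0$, put $y=s(r-1)/r^2$. Then $\E_\dQ L_a^2=e^y$, and $\E_\dQ L_aL_{a'}=e^{-y/(r-1)}$ for $a\ne a'$. By \eqref{eq:taylor},
\[
\psi(s\nu_0)\le\Var_\dQ(L)\le\frac{3s^2}{r^3}=:V(s\nu_0),\qquad0\le s\le r .
\]
The function $V$ is convex on this segment, and
\[
V^*(\mu)\ge\max_{0\le s\le r}\Bigl(\frac{sm}3-\frac{3s^2}{r^3}\Bigr)\ge c\min(rm,r^3m^2).
\]
With \eqref{eq:xi2}, we obtain $\xi_2\le(C/R)V^*$. Proposition~\ref{prop:comparison}(b) gives $d_2^\star\ge cR$.

\subsection{The union allows weak recovery}

Reveal the color of each hyperedge. Formally, for each $z\in[r]$, observe the factor $(r\1_{\{z\}})^{\otimes q_1}$ at rate $d_1/(rq_1)$ and the factor $g_z^{\otimes q_2}$ at rate $d_2/(rq_2)$. Let $F_n^{\rm col}$ be the free energy of this observation. Summing the counts over $z$ gives $\cO(1,0)$. In the null model, the colors are independent and uniform given these sums. The chain rule for relative entropy therefore gives
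\begin{equation}\label{eq:cost}
F_n(1,0)\ge F_n^{\rm col}-\Bigl(\frac{d_1}{q_1}+\frac{d_2}{q_2}\Bigr)\log r-o(1)\ge F_n^{\rm col}-\frac{100R\log r}{r^3}-o(1).
\end{equation}

Let $\cO_1$ be the colored first layer. It reveals the labels on the set $S$ of vertices that it covers. Let $e=(x_1,\dots,x_{q_2})$ be uniform in $[n]^{q_2}$, and put
\[
u=\E\Bigl[\prod_ig_1(\sigma(x_i))\Bigm|\cO_1,e\Bigr],\qquad w=\prod_{i:\,x_i\in S}g_1(\sigma(x_i)).
\]
Increase the rates of the second layer from zero. The derivative \eqref{eq:derivative} is nondecreasing and is the same for every color, so
\[
F_n^{\rm col}\ge\frac{d_2}{q_2}\,\E h(u)\ge\frac{d_2}{q_2}\,\E[u\log w-w+1].
\]
The second step is the inequality $wh(u/w)\ge0$. Since $w$ is determined by $(\cO_1,e)$, we may replace $u$ by $\prod_ig_1(\sigma(x_i))$ in the last expectation.

As $n\to\infty$, the labels and the first-layer degrees of $x_1,\dots,x_{q_2}$ converge jointly to independent uniform and $\Poi(d_1)$ variables. Hence
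\[
\E w\to1,\qquad\E[u\log w]\to q_2(1-e^{-d_1})\,\E_ah(g_1(a)).
\]
We have $\E_ah(g_1(a))\ge h(3/2)/r\ge1/(10r)$. For large $r$ we also have $d_1\le1$, so that $1-e^{-d_1}\ge d_1/2$. Thus
\[
\liminf_nF_n^{\rm col}\ge\frac{d_1d_2}{20r}=\frac{125R\log r}{r^3}.
\]
By \eqref{eq:cost}, $\liminf_nF_n(1,0)>0$. Lemma~\ref{lem:recovery} shows that weak recovery is possible.\qed

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:poisson}}

Impossibility means that the overlap of every estimator tends to $1/r$ in probability. If two joint laws of labels and observations satisfy $D(P_n\|P_n')=O(1)$, then $P_n$ is contiguous to $P_n'$, so impossibility passes from $P_n'$ to $P_n$. We bound the relative entropies given $\sigma$.

The order of the vertices in a tuple carries no information. So $\cO(1,0)$ amounts to a Poisson count with mean $p_{k,e}(1+O(1/n))$ on each $q_k$-set $e$, together with counts of total mean $O(1)$ on tuples with a repeated vertex. Note that $p_{k,e}=O(1/n)$ and $\sum_{k,e}p_{k,e}=O(n)$.

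For $p=O(1/n)$ and $p'=p(1+O(1/n))$, we have $D(\Ber(p)\|\Poi(p'))=O(p/n)$. The absence of tuples with a repeated vertex costs $O(1)$. Hence $G$ has bounded relative entropy with respect to $\cO(1,0)$.

Conversely, give each hyperedge of $G$ an independent $\Poi(1/n)$ number of extra copies, and add tuples with a repeated vertex at their null rates. This uses no information about $\sigma$. The relative entropy of $\cO(1,0)$ with respect to the result is $O(p_{k,e}/n)$ on each set and $O(1)$ in total on the remaining tuples. This proves the first claim.

Under the hypothesis of the second claim, the chain rule and Pinsker's inequality show that the posterior of $(\sigma(x),\sigma(y))$ is asymptotically uniform. Expanding the square, we find that for every estimator and all $a,b\in[r]$,
\[
\E\Bigl(\frac1n\sum_x\1_{\hat\sigma(x)=a}\bigl(\1_{\sigma(x)=b}-\tfrac1r\bigr)\Bigr)^2\to0 .
\]
Hence $\ov(\sigma,\hat\sigma)\to1/r$ in probability.\qed

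\subsection{Proof of Lemma~\ref{lem:percolation}}

Let $(q-1)d<1$, and let $x,y$ be independent uniform vertices. With probability $1-o(1)$ the communities have sizes $n/r+o(n)$, and then every vertex has expected degree $d+o(1)$ given $\sigma$. Counting paths shows that the component $\mathcal C$ of $x$ has size bounded in probability. In particular, $y\notin\mathcal C$ with probability $1-o(1)$.

Condition on $G$ and on the labels outside $\mathcal C$. The posterior weight of a labeling of $\mathcal C$ is the product of $p_e$ over the hyperedges of $\mathcal C$, times the product of $1-p_e$ over the absent hyperedges that meet $\mathcal C$. The first product is invariant under relabelings of $\mathcal C$. The second equals $\exp(-d|\mathcal C|+o(1))$ for every labeling. So the conditional law of $\sigma(x)$ is asymptotically uniform. Thus $I(\sigma(x);G,\sigma(y)\mid x,y)\to0$, and Lemma~\ref{lem:poisson} applies.\qed

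\end{document}
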